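# Direction Bias of the Weighted Elastic Net on Independent Skewed Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted elastic net (WEN) of Hong and Zhang penalizes each peak of an imaging mass spectrum according to its standard deviation in the tumor. In their glioma study most selected peaks were lower in the tumor, which they attributed to the data. We show that the weights alone can produce this pattern. We consider $n$ pixels and $p$ peaks, with $(\log n)^5\le\log p=o(\sqrt n)$. The intensities are independent and bounded, with a common standardized density and at most a small common shift between the classes. We find the asymptotic odds of decreasing to increasing peaks in lists much longer than $\log n$. One formula holds simultaneously for all polynomially bounded ridge parameters and all $\ell_1$ parameters above $(\log n)^3(\log p)/n$, a range that includes nearly interpolating fits. For right-skewed noise the list passes from balanced to one-sided at $\log p\asymp n^{1/3}$. It can consist entirely of decreasing peaks when every peak truly increases. Exactly one mixture of the two class variances removes the effect in this regime.

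**Key words:** weighted elastic net, mass spectrometry imaging, selection bias, skewness, moderate deviations

**AMS subject classification:** 62J07, 60F10, 62H30, 62P10

## 1. Introduction

Imaging mass spectrometry (IMS) records a spectrum at each pixel of a tissue section. A biomarker study compares tumor pixels with normal pixels and reports a list of $m/z$ values, each marked as increasing or decreasing in the tumor. These directions are then given a biological reading. It therefore matters whether the selection method treats the two directions alike.

Hong and Zhang [10] proposed the weighted elastic net for this task. A useful marker should be nearly constant over the tumor, so they penalize each peak according to its standard deviation. Most peaks in their list for a mouse glioma were decreasing. They explained this by an overall negative association in the data. We ask whether the method has a preferred direction of its own. *What fraction of the WEN list is decreasing when the classes do not differ, or differ only slightly?*

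Let $\pi$ be the fraction of tumor pixels and $N=n\pi(1-\pi)$. Let $\gamma$ be the skewness of the intensities, and let $\delta$ be a shift of every peak in the tumor, measured in standard deviations. Suppose that the squared weight mixes the tumor and normal variances in proportions $\theta$ and $1-\theta$. Define

$$\Lambda(\tau)=\frac{\gamma\,(3\theta-1-\pi)}{3\sqrt N}\,\tau^3-2\delta\sqrt N\,\tau,\qquad \Lambda=\Lambda\big(\sqrt{2\log p}\big).\tag{1.1}$$

Our main result, Theorem 5, says that a list much longer than $\log n$ has a fraction $1/(1+\exp(-\Lambda))+o(1)$ of decreasing peaks. It assumes independent bounded intensities with a common standardized density, classes of comparable size, $\delta=O((\log p)/n)$, and $(\log n)^5\le\log p=o(\sqrt n)$. It holds simultaneously for all $\ell_1$ parameters $\lambda_1\ge(\log n)^3(\log p)/n$ and all polynomially bounded ridge parameters $\lambda_2$, so cross validation within this range cannot remove the bias. If $\Lambda$ exceeds a constant times $(\log n)^2$, then with probability tending to one no increasing peak is selected, even for polynomially small $\lambda_1$.

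The second term of (1.1) is an effect of the kind proposed in [10]. The first is present in pure noise, and it vanishes for $\theta=(1+\pi)/3$.

Section 2 recalls the method and reviews earlier work. Section 3 proves the main theorem. Section 4 gives the corrected weights, treats heavy tails, and returns to the glioma study.

## 2. Weighted Selection and Skewed Tails

Let $I_1$ and $I_0$ be the sets of tumor and normal pixels, of sizes $n_1=\pi n$ and $n_0=n-n_1$. The response $y$ is $1$ on $I_1$ and $-1$ on $I_0$. After $y$ and the columns $x_j$ of $X$ are centered, the WEN minimizes

$$\frac12\|y-X\beta\|^2+n\lambda_1\sum_{j=1}^p w_j|\beta_j|+\frac n2\lambda_2\sum_{j=1}^p w_j^2\beta_j^2.\tag{2.1}$$

Equal weights give the elastic net criterion [17]. Write $\bar x_{1j},\bar x_{0j}$ for the class means and $s_{1j}^2,s_{0j}^2$ for the class sample variances. The weights in [10] are motivated by variation over the cancer area, but no formula is given. We read them as $w_j=s_{1j}$, and we treat the whole family

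$$w_j^2=\theta s_{1j}^2+(1-\theta)s_{0j}^2,\qquad 0\le\theta\le1.\tag{2.2}$$

The *list* is $S=\{j:\hat\beta_j\ne0\}$. Peak $j$ is *increasing* or *decreasing* according to the sign of

$$T_j=\sqrt N\,(\bar x_{1j}-\bar x_{0j})/w_j.$$

Let $K_+$ and $K_-$ count the increasing and decreasing peaks in $S$, and let $K=|S|$.

The sign consistency theorems of [10] and [11] concern fixed designs and strong signals. They do not describe which noise variables are selected. Larsson and Wallin [12] study how normalization and weighting change the shrinkage of binary features. When $p$ is proportional to $n$, universality results such as [9] show that many properties of the Lasso depend on only two moments of the design entries.

More is known about the statistics $T_j$ taken singly. Skewness multiplies the upper tail of the one-sample Student statistic by about $\exp(-\gamma\tau^3/(3\sqrt n))$ [16]. Moderate deviations for two-sample statistics are treated in [3]. Gao, Shao and Shi [7] give the cubic correction for general self-normalized sums, and our Lemma 2 is a variant of their result. The closest work on selection is that of Liu and Shao [14]. They show that skewness makes the Benjamini–Hochberg procedure with normal calibration lose false discovery control at $\log p\asymp n^{1/3}$.

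The scale $n^{1/3}$ is thus familiar from marginal testing. Marginal statistics, however, determine only the first peak to enter (2.1). Later peaks are scored against a residual that has been fitted to the data. Our contribution is to determine the composition of this jointly selected list, uniformly in both tuning parameters.

We use two further ideas from elsewhere. In a random convex program, the number of active constraints is tied to the probability that a new constraint is violated. See Gärtner and Welzl [8], Campi and Garatti [2] and, for Poisson processes, Last and Molchanov [13]. Lemma 1 is a version for constraints of a given type that is uniform in the tuning parameters. Its random deletion step is in the spirit of [4]. Lemma 4 uses the device of leaving out one observation, as in [5].

## 3. Composition of the WEN List

Fix a constant $A\ge2$ and let $n\to\infty$. We assume the following.

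**(A1)** $x_{ij}=m_j+\sigma_j(\xi_{ij}+\delta\,1\{i\in I_1\})$ with $\sigma_j>0$. The $\xi_{ij}$ are independent draws from a fixed density with bounded support, mean $0$, variance $1$ and third moment $\gamma$.

**(A2)** $1/A\le\pi\le1-1/A$, $\ |\delta|\le A(\log p)/n$, and $(\log n)^5\le\log p=o(\sqrt n)$.

The tuning parameters range over

$$\mathcal R=\{\lambda_1\ge n^{-A},\ 0\le\lambda_2\le n^A\},\qquad \mathcal R'=\mathcal R\cap\{\lambda_1\ge(\log n)^3(\log p)/n\}.$$

Put $t=\sqrt{2\log p}$ and $\ell=\log n$, so that $t\ge\ell^{5/2}$ and $t^4=o(n)$. The positive constants $c,C$ depend only on $A$ and the density. "With high probability" means with probability tending to one.

The list does not depend on $m_j$ or $\sigma_j$, so we take $m_j=0$ and $\sigma_j=1$. Let $z_j=(x_j-\bar x_j\mathbf 1)/w_j$ be the columns of $Z$, and let $\mathbf e=(\mathbf 1_{I_1}-\pi\mathbf 1)/\sqrt N$. Then $\|\mathbf e\|=1$ and $T_j=z_j^T\mathbf e$. With $b_j=w_j\beta_j/(2\sqrt N)$, the criterion (2.1) is proportional to

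$$F(b)=\tfrac12\|\mathbf e-Zb\|^2+\lambda\|b\|_1+\tfrac\mu2\|b\|^2,\qquad \lambda=\frac{n\lambda_1}{2\sqrt N}\ge\sqrt n\,\lambda_1,\quad \mu=n\lambda_2.$$

For nonzero $a\perp\mathbf 1$, the event that $z_j^Ta$ takes a given value implies a nontrivial polynomial equation in $x_j$, and so has probability zero. The columns are therefore almost surely in general position in $\mathbf 1^\perp$. This makes the minimizer $b$ unique even when $\mu=0$ [15, Lemma 3].

Put $r=\mathbf e-Zb$ and $u=r/\lambda$. The Karush–Kuhn–Tucker conditions are

$$z_j^Tu=\operatorname{sgn}(b_j)+\mu b_j/\lambda\quad\text{if }b_j\ne0,\qquad |z_j^Tu|\le1\quad\text{otherwise}.\tag{3.1}$$

Write $u=u_e\mathbf e+v$ with $v\perp\mathbf e,\mathbf 1$. From $F(b)\le F(0)$ and (3.1),

$$\|r\|\le1,\qquad \|b\|_1\le\frac1{2\lambda},\qquad \|b\|_1\le u^TZb=u_e-\lambda\|u\|^2.\tag{3.2}$$

The list is empty when $\lambda\ge\max_j|T_j|$, and we shall see that this maximum is about $t$. It thus suffices to treat $(\lambda,\mu)$ in the box $\mathcal B=[n^{-A},n]\times[0,n^{A+1}]$.

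For two points of $\mathcal B$, optimality gives $F(b')-F(b)\ge\frac12\|r-r'\|^2$, and likewise with the roles exchanged. Adding these inequalities and using (3.2), we get

$$\|r-r'\|^2\le n^A|\lambda-\lambda'|+n^{2A}|\mu-\mu'|.$$

Hence $\mathcal B$ can be cut into at most $n^D$ deterministic *cells*, with $D=D(A)$, on each of which $r$ and $u$ vary by at most $\eta=n^{-3}/3$. This holds for every family of columns. We fix a reference point in each cell.

We first compare the selected columns with an independent new column $z$. Define

$$\overline V(u)=\{z:|z^Tu|+n^{-3}\|z\|>1\},\qquad \underline V(u)=\{z:|z^Tu|-n^{-3}\|z\|>1\}.$$

In probabilities involving $z$, the vector $u$ is held fixed.

**Lemma 1.** *Let $h>0$, and let $B$ be a Borel set with $P(z\in B)>0$. Let $M$ and $K_B$ count the columns and the selected columns in $B$. Let $\overline q$ and $\underline q$ be the probabilities of $\overline V(u)$ and $\underline V(u)$ given $z\in B$. With probability at least $1-2/n$, throughout $\mathcal B$,*

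$$K_B\log(1+h)\le-(hM+1)\log(1-\overline q)+(D+1)\ell,\tag{3.3}$$

*and, if $h<1$,*

$$(M-K_B)\log(1+h\underline q)\le-K_B\log(1-h)+(D+1)\ell.\tag{3.4}$$

**Proof.** Fix a cell, and let $u^0$ be the value of $u$ at its reference point. Let $k$ count the columns in $B$ that are selected somewhere in the cell.

Add $m=\lceil hM\rceil$ independent columns with law $P(\cdot\mid B)$, and let $k'$ be the same count for the enlarged family. Let $\mathcal E$ be the event that no added column is selected anywhere in the cell. Given which indices have columns in $B$, those $M+m$ columns are exchangeable. Therefore

$$P(\mathcal E\mid M,k')=\binom M{k'}\Big/\binom{M+m}{k'}\le(1+h)^{-k'}.$$

Let $q_0=P(|z^Tu^0|+\eta\|z\|>1\mid B)$. Given the data, with probability $(1-q_0)^m$ no added column satisfies this inequality. In that case the old solutions, padded with zeros, satisfy (3.1) throughout the cell. So $\mathcal E$ holds and $k'=k$. It follows that

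$$E\big[(1-q_0)^m(1+h)^k\big]\le E\big[1_{\mathcal E}(1+h)^{k'}\big]\le1.\tag{$*$}$$

Throughout the cell, $K_B\le k$ and $q_0\le\overline q$.

For the other direction, choose a point of the cell at which $K_B$ is smallest, and mark the quantities there with hats. Delete each column in $B$ independently with probability $h$, and let $J$ be the set of deleted indices. Compute $\tilde u$ from the remaining columns at the reference point, and put $U=\{z:|z^T\tilde u|-\eta\|z\|>1\}$.

Given $J$ and the remaining columns, the deleted columns are independent with law $P(\cdot\mid B)$. Hence

$$E\big[1\{z_j\notin U\text{ for all }j\in J\}\,(1+P(U\mid B))^{|J|}\big]\le1.$$

If $J\cap\hat S=\emptyset$, the deletion leaves $\hat u$ unchanged, so $\|\tilde u-\hat u\|\le\eta$. By (3.1), no deleted column then lies in $U$. Moreover,

$$P(U\mid B)\ge q_1:=P(|z^T\hat u|-2\eta\|z\|>1\mid B).$$

Averaging over $J$ with the data fixed gives

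$$E\big[(1-h)^{\hat K_B}(1+hq_1)^{M-\hat K_B}\big]\le1.\tag{$**$}$$

Throughout the cell, $K_B\ge\hat K_B$ and $\underline q\le q_1$. Apply Markov's inequality at level $n^{D+1}$ to $(*)$ and $(**)$, and sum over the cells. This completes the proof.

Next we need the tails of a new column. Let $\xi$, $w$ and $T=z^T\mathbf e$ denote its noise vector, weight and statistic. Put $\omega_i=\theta/n_1$ on $I_1$ and $\omega_i=(1-\theta)/n_0$ on $I_0$.

Let $G$ be the event that, in both classes, the averages of $\xi_i$ and of $\xi_i^2-1$ are at most $Ct/\sqrt n$ in absolute value. For large $C$, Hoeffding's inequality gives $P(G^c)\le p^{-10}$. On $G$, for large $n$,

$$w=1+\tfrac12\sum_i\omega_i(\xi_i^2-1)+O(t^2/n),\qquad \tfrac12\le w\le2,\qquad n^{-3}\|z\|\le n^{-2}.\tag{3.5}$$

Write $\bar\Phi$ for the standard normal upper tail.

**Lemma 2.** *Let $1\le\tau\le2t$, and let $a\perp\mathbf 1$ be a unit vector with $t^4\sum a_i^4\le\varepsilon_n$, where $\varepsilon_n\to0$. Uniformly in $\tau$ and $a$,*

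$$P(z^Ta>\tau)=(1+o(1))\,\bar\Phi(\tau)\exp\Big\{\gamma\tau^3\Big(\frac16\sum_i a_i^3-\frac12\sum_i\omega_ia_i\Big)+\tau\delta\sqrt N\,\mathbf e^Ta\Big\}.$$

**Proof.** Put $Q=\sum a_i^4\ge1/n$. Let $W=\sum\zeta_i$, where $\zeta_i=a_i\xi_i-\frac\tau2\omega_i(\xi_i^2-1)$. These summands are independent and centered, with $|\zeta_i|\le C(|a_i|+t/n)$. Thus $\sum\|\zeta_i\|_\infty^4=O(Q)$ and $\sum\|\zeta_i\|_\infty^3=O(\sqrt Q)$. Direct expansion gives

$$\sigma^2:=\operatorname{Var}W=1-\gamma\tau\sum\omega_ia_i+O(t^2/n),\qquad \kappa:=\sum E\zeta_i^3=\gamma\sum a_i^3+O(t/n).$$

For $1/2\le x\le3t$, tilt the law by $\exp(xW/\sigma)$. The logarithm of the normalizing constant is $x^2/2+\kappa x^3/(6\sigma^3)+O(t^4Q)$. Under the tilted law, $W'=W/\sigma-x$ has mean $O(t^2\sqrt Q)=o(1)$ and variance $1+o(1)$. By the Berry–Esseen theorem, its distribution function is within $O(\sqrt Q)=o(1/x)$ of the normal one with these moments.

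The tilted mean of $\exp(-xW')1\{W'>0\}$ is therefore $\exp(x^2/2)\bar\Phi(x)+o(1/x)$, and the main term has order $1/x$. Undoing the tilt, we obtain

$$P(W>\sigma x)=(1+o(1))\,\bar\Phi(x)\exp\{\kappa x^3/(6\sigma^3)\}.$$

Now $z^Ta=(\xi^Ta+d)/w$ with $d=\delta\sqrt N\,\mathbf e^Ta=O(t^2/\sqrt n)$. By (3.5), on $G$ the event $z^Ta>\tau$ lies between two events $W>\sigma x$ with $\sigma x=\tau-d+O(t^3/n)$. For such $x$ we have $x/\tau\to1$ and

$$\frac{x^2}2=\frac{\tau^2}2-\tau d+\frac{\gamma\tau^3}2\sum\omega_ia_i+O(t^4/n),\qquad \frac{\kappa x^3}{\sigma^3}=\gamma\tau^3\sum a_i^3+O(t^4Q).$$

Finally, $\bar\Phi(x)/\bar\Phi(\tau)=(1+o(1))\exp\{(\tau^2-x^2)/2\}$, and $P(G^c)$ is negligible. This proves the lemma.

One computes $\sum\mathbf e_i^3=(1-2\pi)/\sqrt N$ and $\sum\omega_i\mathbf e_i=(\theta-\pi)/\sqrt N$. Taking $a=\pm\mathbf e$ gives

$$P(\pm T>\tau)=(1+o(1))\,\bar\Phi(\tau)\exp\{\mp\Lambda(\tau)/2\}.\tag{3.6}$$

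On $[0,2t]$ we have $\Lambda'(\tau)=O(t^2/\sqrt n)=o(1)$. In particular $\Lambda=o(t)$ and $P(\pm T>0)\ge c$. Define

$$t_*=t+\frac{|\Lambda|}{2t},\qquad \tau_s=t_*-\frac st .$$

Since $\tau_s^2/2=\log p+|\Lambda|/2-s+(\tau_s-t)^2/2$, formula (3.6) yields

$$pP(\pm T>\tau_s)\asymp t^{-1}\exp\{s-(|\Lambda|\pm\Lambda)/2\}\qquad(0\le s\le t),\tag{3.7}$$

$$pP(|T|>\tau_s)\le C\exp(2s)\qquad(s\ge0).\tag{3.8}$$

The last bound is trivial when $\tau_s<1$. Taking $s=0$ and $s=\ell$ in (3.7) shows that $t-o(1)\le\max_j|T_j|\le t_*$ with high probability.

The score of a new column is $z^Tu=u_eT+Y/w$, where $Y=\xi^Tv$. Let $\mathcal F$ record the unordered values of $\xi$ in each class. It determines $T$, $w$ and $G$. We claim that

$$P(|Y|\ge x\mid\mathcal F)\le2\exp(-cx^2/\|v\|^2)\quad(x>0),\qquad P(\pm Y\ge c\|v\|\mid\mathcal F)\ge c\quad\text{on }G.\tag{3.9}$$

The entries of $v$ sum to zero in each class, so $E(Y\mid\mathcal F)=0$. Reveal the $m$ values of a class one at a time. The $k$th martingale difference is a bounded variable times $v_k-\bar v_{>k}$, where $\bar v_{>k}$ averages the later entries of that class. Helmert's identity

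$$\sum_{k<m}\frac{m-k}{m-k+1}(v_k-\bar v_{>k})^2=\sum_{k\le m}v_k^2$$

and Azuma's inequality give the first bound. Hence $E(Y^4\mid\mathcal F)\le C\|v\|^4$.

On $G$, the conditional variance is $s_1^2\|v_{I_1}\|^2+s_0^2\|v_{I_0}\|^2\ge\|v\|^2/2$. Hölder's inequality then gives $E(|Y|\mid\mathcal F)\ge c\|v\|$. The positive and negative parts of $Y$ have equal means, so the Paley–Zygmund inequality gives the second bound.

We can now show that the residual keeps pointing along the labels, however small it becomes.

**Lemma 3.** *With high probability, at every point of $\mathcal B$ with $S\ne\emptyset$,*

$$0\le t_*u_e-1\le C\ell/t^2,\qquad \|v\|\le C\ell/t^2.$$

**Proof.** Assume $\max_j|T_j|\le t_*$. By (3.2),

$$1-\lambda u_e=\mathbf e^TZb\le t_*\|b\|_1\le t_*u_e(1-\lambda u_e).\tag{3.10}$$

Since $b\neq0$, we have $\lambda u_e\le\|r\|<1$. Thus $t_*u_e\ge1$.

By (3.1) and (3.2), $\sum_j(|z_j^Tu|-1)_+=\mu\|b\|_1/\lambda\le n^{3A+1}$. So at most $n^{3A+3}$ columns have $|z_j^Tu|>1+n^{-2}$. The relative Vapnik–Chervonenkis inequality [1, Theorem 5.1] implies that, with probability at least $1-1/p$, every half-space $H\subset\mathbb R^n$ satisfies

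$$pP(z\in H)\le2\,\#\{j:z_j\in H\}+Cn\log p.$$

Consequently, throughout $\mathcal B$,

$$pP(|z^Tu|>1+n^{-2})\le Cn^{3A+3}.\tag{3.11}$$

Take $s=(3A+4)\ell$. By (3.7) and (3.9), with probability at least $cn^{3A+4}/(tp)$ a new column satisfies $G$, $|T|>\tau_s$ and $\operatorname{sgn}(T)Y\ge c\|v\|$. Such a column has $|z^Tu|\ge\tau_su_e+c\|v\|/2$. Since $n/t\to\infty$, (3.11) forces

$$\tau_su_e+c\|v\|/2\le1+n^{-2}.$$

Together with $u_e\ge1/t_*$ and $\tau_s/t_*=1-O(\ell/t^2)$, this gives both bounds. The lemma is proved.

To apply Lemma 2 in the direction of $u$, we must also know that no single pixel carries much of the residual.

**Lemma 4.** *With high probability, $\|b\|\le C/\sqrt n$ and $\|r\|_\infty\le C\sqrt{\ell/n}$ throughout $\mathcal B$.*

**Proof.** Work on the event that Lemma 3 holds and every column satisfies $G$. Put $\alpha_j=b_j/w_j$ and $\alpha_0=-\sum_j\bar x_j\alpha_j$, so that

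$$r_i=\mathbf e_i-\alpha_0-\sum_{j=1}^px_{ij}\alpha_j.$$

Write $\alpha=(\alpha_1,\dots,\alpha_p)$ and $\Xi=(\xi_{ij})$. By (3.2) and Lemma 3, $\|\alpha\|_1\le C/t$. It follows that $|\alpha_0|\le C/\sqrt n$ and $\|\Xi\alpha\|\le C$.

Let $k=\lfloor cn/t^2\rfloor$. With high probability, $\frac12\sqrt n\|a\|\le\|\Xi a\|\le2\sqrt n\|a\|$ for all $k$-sparse $a$ [6, Theorem 9.2]. Split $\alpha$ into blocks of $k$ entries in order of decreasing magnitude. The norms of all blocks after the first sum to at most $\|\alpha\|_1/\sqrt k$. Hence

$$\sqrt n\|\alpha\|\le2\|\Xi\alpha\|+Ct\|\alpha\|_1\le C.$$

This proves the first bound. It also places $(\alpha_0,\alpha)$ in the deterministic compact convex set

$$\mathcal C=\{|\alpha_0|+\|\alpha\|\le C/\sqrt n,\ \|\alpha\|_1\le C/t\}.$$

Fix a reference point and a pixel $i$. Let $H$ be the criterion $F$ written in the variables $(\alpha_0,\alpha)$, with $\alpha_0$ a free intercept. Form $H_i$ by dropping the $i$th squared residual and recomputing each weight with $\xi_{ij}$ replaced by $0$. Let $(\tilde\alpha_0,\tilde\alpha)$ be the least-norm minimizer of $H_i$ on $\mathcal C$. It is independent of row $i$, and the minimum $H_i^*$ is at most $1/2$. Let $\tilde r_i$ be its residual at pixel $i$.

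On our event the recomputed weights differ from the original ones by factors $1+O(1/n)$. Therefore

$$(1-C/n)H_i^*+\tfrac12r_i^2\le H(\alpha_0,\alpha)\le H(\tilde\alpha_0,\tilde\alpha)\le(1+C/n)H_i^*+\tfrac12\tilde r_i^2.$$

Thus $r_i^2\le\tilde r_i^2+C/n$. By the definition of $\mathcal C$, $\tilde r_i=-\sum_j\xi_{ij}\tilde\alpha_j+O(n^{-1/2})$. Conditionally on the other rows, Hoeffding's inequality bounds this sum by $C\sqrt{\ell/n}$ except with probability $n^{-D-2}$. Take a union bound over pixels and cells, and recall that $r$ varies by at most $\eta$ on a cell. This completes the proof.

We can now state the main result. Let $\lambda_{1,\max}$ be the value of $\lambda_1$ at which the first peak enters. By the remark after (3.8), it has order $\sqrt{(\log p)/n}$ with high probability.

**Theorem 5.** *Assume (A1) and (A2), use the weights (2.2), and let $\Lambda$ be given by (1.1). There are constants $c,C_0>0$ and, for each $\varepsilon>0$, a constant $C_\varepsilon$ such that the following hold with probability tending to one.*

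*(a) For all $(\lambda_1,\lambda_2)\in\mathcal R'$,*

$$\Big|K_\pm-\frac K{1+\exp(\pm\Lambda)}\Big|\le\frac{\varepsilon K}{1+\exp(\pm\Lambda)}+C_\varepsilon\log n.$$

*(b) If $\Lambda\ge C_0(\log n)^2$, then $K_+=0$ throughout $\mathcal R$. If $\Lambda\le-C_0(\log n)^2$, then $K_-=0$ throughout $\mathcal R$.*

*(c) At every point of $\mathcal R$ with $\lambda_1\le\lambda_{1,\max}/2$, we have $K\ge cn/\log p$.*

**Proof.** Work on the events of Lemmas 3 and 4, and assume $S\ne\emptyset$. All estimates below are uniform in the tuning parameters.

(a) Put $\tau=1/\|u\|$ and $a=\tau u=a_e\mathbf e+g$, where $g=\tau v$. By Lemma 3,

$$\tau=t+o(1),\qquad \|g\|\le C\ell/t,\qquad 1-a_e=O(\ell^2/t^2).$$

On $\mathcal R'$ we have $\lambda\ge\ell^3t^2/(2\sqrt n)$. Lemma 4 then gives $\|g\|_\infty\le C\ell^{-5/2}/t$. Hence $t^3\sum|g_i|^3\to0$ and $t^4\sum a_i^4\to0$, so Lemma 2 applies to $\pm a$.

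Both $\omega_i$ and $\mathbf e_i^2$ are constant on each class, so $\sum\omega_ig_i=\sum\mathbf e_i^2g_i=0$. Replacing $a$ by $\mathbf e$ in the exponent of Lemma 2 therefore changes it by at most

$$Ct\ell^2/\sqrt n+Ct^3\sum|g_i|^3=o(1).$$

Also $\Lambda(\tau)=\Lambda+o(1)$. Thus, for $|x-1|\le n^{-2}$,

$$pP(\pm z^Tu>x)=(1+o(1))\,\nu_\pm,\qquad \nu_\pm:=p\,\bar\Phi(\tau)\exp(\mp\Lambda/2).$$

If $G$ holds, $|z^Tu|>1/2$, and $z^Tu$ and $T$ differ in sign, then $|Y|\ge1/4$. By (3.9), this has probability at most $2\exp(-ct^4/\ell^2)\le p^{-10}$.

Apply Lemma 1 to $B=\{\pm T>0\}$. With high probability $M=(1+o(1))pP(B)$. The preceding estimates and (3.5) show that $M\overline q$ and $M\underline q$ both equal $(1+o(1))\nu_\pm+o(1)$, and that $\overline q=o(1)$.

For fixed $h\in(0,1)$, (3.3) gives the upper bound in

$$\frac{(1-o(1))h}{-\log(1-h)}\,\nu_\pm-C_h\ell\ \le\ K_\pm\ \le\ \frac{(1+o(1))h}{\log(1+h)}\,\nu_\pm+C_h\ell.$$

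In particular $K_\pm=o(M)$, and then (3.4) gives the lower bound. Since $\nu_\pm/(\nu_++\nu_-)=1/(1+\exp(\pm\Lambda))$, assertion (a) follows on choosing $h$ small.

(b) Suppose $\Lambda\ge C_0\ell^2$; the other case is the same with signs reversed. Let $s\ge\Lambda/2$. If $G$ holds, $|T|\le\tau_s$ and $z\in\overline V(u)$, then Lemma 3 gives

$$1-n^{-2}<\Big(1-\frac s{tt_*}\Big)\Big(1+\frac{C\ell}{t^2}\Big)+2|Y|.$$

Hence $|Y|\ge s/(3t^2)$. By (3.9), the probability of this given $\mathcal F$ is at most $2\exp(-cs^2/\ell^2)$. For large $C_0$ this is at most $2\exp(-3s)$.

Sum over the shells $\tau_{s+1}<|T|\le\tau_s$ for $s=\Lambda/2,\Lambda/2+1,\dots$, using (3.8). Bound the remaining event $T>\tau_{\Lambda/2}$ by (3.7). We obtain

$$pP\big(T>0,\ z\in\overline V(u)\big)\le C\exp(-\Lambda/2)+p^{-9},$$

which is eventually smaller than any fixed power of $1/n$. Now (3.3), with $B=\{T>0\}$ and $h=n^{D+2}$, gives $(D+2)\ell K_+\le(D+1)\ell+o(1)$. Thus $K_+=0$.

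(c) Here $\lambda\le t_*/2$, so (3.10) and Lemma 3 give $t_*\|b\|_1\ge1/3$. By Lemma 4, $K\ge\|b\|_1^2/\|b\|^2\ge cn/t^2$. This completes the proof.

By Lemma 3, a nonempty fit has relative training residual $\|r\|=(1+o(1))\lambda_1/\lambda_{1,\max}$. This tends to zero at the lower end of $\mathcal R'$, so part (a) covers fits that nearly interpolate the labels. We have not proved (a) on the rest of $\mathcal R$.

## 4. Corrected Weights and Applications

### 4.1. Weights Without Direction Bias

For $\delta=0$ and $\gamma>0$, the favored direction is decided by the sign of $3\theta-1-\pi$. Table 1 lists the natural choices of $\theta$.

**Table 1.**

| Weight | $\theta$ | $3\theta-1-\pi$ | Favored peaks |
|---|---|---|---|
| Tumor standard deviation | $1$ | $2-\pi$ | lower in the tumor |
| Normal standard deviation | $0$ | $-1-\pi$ | higher in the tumor |
| Pooled | $\pi$ | $2\pi-1$ | higher in the smaller class |
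| Welch | $1-\pi$ | $2-4\pi$ | lower in the smaller class |
| Corrected | $(1+\pi)/3$ | $0$ | neither |

**Corollary 6.** *Assume (A1) and (A2) with $\delta=0$, $\gamma\ne0$, fixed $\theta$ and $\pi$, and $\liminf n^{-1/3}\log p>0$. Then $K_-/K\to1/2$ in probability, uniformly over the points of $\mathcal R'$ with $K\ge(\log n)^2$, if and only if $\theta=(1+\pi)/3$.*

**Proof.** Such points exist with high probability by Theorem 5(c). If $\theta=(1+\pi)/3$, then $\Lambda=0$. Otherwise $|\Lambda|$ is bounded away from zero. Apply Theorem 5(a).

The algorithm LARS-WEN of [10] takes the weights as input, so it suffices to supply

$$w_j^2=\frac{1+\pi}3\,s_{1j}^2+\frac{2-\pi}3\,s_{0j}^2 .$$

This is two thirds of the pooled variance plus one third of the Welch variance. It requires no estimate of the skewness.

### 4.2. Heavy Tails

For bounded intensities the bias appears at $\log p\asymp n^{1/3}$. With heavy tails, complete one-sidedness occurs much earlier.

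**Proposition 7.** *Let $\theta=1$ and $1/A\le\pi\le1-1/A$. Let $x_{ij}=\sigma_j\xi_{ij}$, where $\sigma_j>0$ and the $\xi_{ij}\ge0$ are independent draws from a fixed density with finite mean. If $\log p=o(n)$ and $pP(\xi_{11}>n^{4A+5})\ge4\log n$, then with high probability $K_+=0$ throughout $\mathcal R$.*

**Proof.** Take $\sigma_j=1$ and put $L=n^{4A+5}$. Fix $i\in I_0$. By Markov's inequality and independence, a column has $\xi_{ij}>L$ and $\sum_{k\ne i}\xi_{kj}\le2nE\xi_{11}$ with probability at least $P(\xi_{11}>L)/2$. So with probability at least $1-1/n$, every $i\in I_0$ has such a column. Its weight is at most $Cn$.

The relations (3.1) and (3.2) are deterministic. On $\mathcal R$ we have $\lambda\ge n^{1/2-A}$, so they give $\|u\|\le n^A$ and $|z_j^Tu|\le1+n^{3A}$ for all $j$. Applying these bounds to the columns just found yields $L|u_i|\le Cn^{3A+1}$ for $i\in I_0$. Since $u_e=-N^{-1/2}\sum_{i\in I_0}u_i$, (3.2) gives

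$$\|u\|^2\le u_e/\lambda\le Cn^{4A+1}/L=Cn^{-4}.$$

Let $0<a<a'$ be terciles of $\xi_{11}$. Except with probability $2p(2/3)^{n_1}=o(1)$, every column has a tumor value below $a$ and one above $a'$. If $M_j$ is its largest tumor value, then $w_j\ge(1-a/a')M_j/\sqrt{2n}$.

An increasing column has $\sum_i\xi_{ij}\le nM_j$, and hence $\|z_j\|\le Cn^{3/2}$. It follows that $|z_j^Tu|\le Cn^{-1/2}<1$, so the column is not selected. This completes the proof.

For Pareto intensities with finite mean, a sufficiently large power $p=n^C$ satisfies the hypothesis. For lognormal intensities, $\log p=C(\log n)^2$ with $C$ large does. We have not optimized the exponent $4A+5$.

### 4.3. Reading a One-Sided List

For equal class sizes and tumor weights, (1.1) becomes

$$\Lambda=\sqrt{2n\log p}\,\Big(\frac{2\gamma\log p}n-\delta\Big).$$

Take $0<\gamma\le A$, $\log p\sim n^{2/5}$ and $\delta=\gamma(\log p)/n$. Every peak then has a higher expected intensity in the tumor. Yet $\Lambda\asymp n^{1/10}$, so by Theorem 5(b), with high probability every peak selected anywhere in $\mathcal R$ is decreasing. A decreasing list therefore does not imply an overall negative association.

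These results are asymptotic, and they assume independence across pixels and peaks. Real IMS data are correlated in both respects, and we have not reanalyzed the glioma data. The markers in [10] have further support from protein identification and from the classification of a second tissue section, which our results do not put in question. Our conclusion is that the share of decreasing peaks in a WEN list is not, by itself, evidence about the tumor.
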